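# Doubly exponential settling time and EXPTIME-hard limits for the subgradient-based neural network of support vector machines with indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xue proposed a subgradient-based neural network (SGNN) for training support vector machines with indefinite kernels, and proved that it converges exponentially or in finite time. This rate is asymptotic. We ask how long the network takes to settle and which classifier it returns, and prove two worst-case results for the exact, noise-free dynamics. First, we construct kernel matrices on $n$ examples, with entries of $O(\log n)$ bits, that have the following property. From a uniformly random feasible state, with probability $1-O(n^{-1/3})$, the network converges to a global minimizer but stays a fixed distance from all minimizers up to time $2^{2^{\lfloor n^{1/3}\rfloor}}$. If only an open set of initial states is required, the bound improves to $2^{2^{\Omega(n)}}$. Second, for the Minkowski kernel, which has one negative square, it is EXPTIME-hard to decide which label the network assigns to a test point when it is started from a given rational state. For positive semidefinite kernels, the settling time is at most singly exponential and the learned function, up to its threshold, is computable in polynomial time.

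## 1. Introduction

Support vector machines (SVMs) are often trained with similarity functions that are not positive semidefinite, such as the sigmoid kernel or the inner product of a pseudo-Euclidean space [11]. Let $k$ be a symmetric kernel and let $(x_i,y_i)$, $i=1,\dots,n$, be examples with labels $y_i\in\{-1,1\}$. The dual training problem is

$$\min_{\alpha\in\mathcal P}\ \phi(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad \mathcal P=\{\alpha\in[0,\gamma]^n:\ Y^T\alpha=0\},\tag{1}$$

where $Q=(y_iy_jk(x_i,x_j))$, $Y=(y_i)$ and $e=(1,\dots,1)^T$. A new point $x$ is labelled by the sign of $s(x)=\sum_iy_i\alpha_ik(x_i,x)+\beta$. Here $\beta=y_j-\sum_iy_i\alpha_ik(x_i,x_j)$ for a support vector $x_j$. When $k$ is indefinite, (1) is nonconvex, and the classifier depends on which critical point the training method selects.

Following Forti, Nistri and Quincampoix [9], Liu and Xue [16] proposed to solve (1) by the SGNN

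$$\dot\alpha\in-\partial W(\alpha),\qquad W=\phi+\sigma\Big(\sum_i\big[(-\alpha_i)_++(\alpha_i-\gamma)_+\big]+(2n+1)\sqrt n\,|Y^T\alpha|\Big).\tag{2}$$

They proved, by the Łojasiewicz inequality, that each trajectory converges to a critical point exponentially or in finite time. Their estimate applies only after the trajectory has entered a neighbourhood of its limit. The efficiency of the network depends on this entrance time, which is not estimated in [9, 16]. Nor do these papers say which critical point is reached.

The lower bounds known to us for related dynamics are singly exponential. Šíma and Orponen [19] found exponential transients in continuous-time symmetric Hopfield networks. Du et al. [5] constructed smooth functions on which randomly initialized gradient descent needs exponential time to pass a chain of saddle points.

The hardness results known to us stop at polynomial space. Finding some critical point of a box-constrained quadratic program is CLS-complete [7]. Predicting the path of the simplex method is PSPACE-complete [8], and symmetric Hopfield networks can simulate polynomial-space machines [20]. None of these results unconditionally excludes a polynomial-time algorithm. On the positive side, Langlois, Onwunta and Darbon [15] recently showed that the flow of a convex quadratic program consists of finitely many explicit pieces.

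In this paper we go beyond both barriers.

- The settling time of SGNN can be **doubly exponential**, even for kernel entries of $O(\log n)$ bits and with high probability over a uniformly random feasible initial state (Theorem 4.1). On these instances the network is far slower than enumerating all $3^n$ active sets. A bound of the same kind holds for projected gradient descent on a box, from an open set of initial points (Corollary 1).
- Predicting the classifier returned from a given initial state is **EXPTIME-hard**, already for a kernel with one negative square (Theorem 6.1). So this problem has no polynomial-time algorithm, without any complexity assumption.

Both results concern exact arithmetic and specially constructed training sets with unequal class sizes. We claim no matching upper bounds.

The constructions borrow several ideas. The long valley of Section 3 is a quadratic programming version of Nesterov's Chebyshev–Rosenbrock function [10], built from rectifiers of the kind used in [7]. Geometrically growing waiting times are familiar from heteroclinic cycles [17] and from [5]. Section 5 uses the stack encoding of Siegelmann and Sontag [18] and, as in [20], a clock that drives a subsystem of much lower energy. There are two new ingredients. One is a reusable delay unit, which doubles the elapsed time at each of exponentially many turns of the valley. The other is a way to keep exponentially many exact bits in a gradient flow whose clock is inexact.

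Section 2 contains preliminary results. Section 3 constructs the slow instances and proves their basic dynamic properties, and Section 4 estimates their settling time. Section 5 simulates Turing machines. Section 6 treats the Minkowski and sigmoid kernels, and Section 7 concludes.

- $t_+=\max\{t,0\}$ and $t_-=(-t)_+$; $e_i$: the $i$th unit vector.
- $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$: the Euclidean, sum and maximum norms.
- $T_K$, $N_K$, $\pi_K$: the tangent cone, normal cone and projector of a closed convex set $K$.
- $\Pi_i$: the projector onto the tangent cone of the interval in which the $i$th coordinate ranges.
- $\mathcal M$: the set of global minimizers of (1).

Differential equations and inequalities hold for almost all $t$.

## 2. Preliminaries

Every symmetric matrix is the kernel matrix of some kernel on a finite set, so we may specify an instance of (1) by $Q$, $Y$ and $\gamma$. We always assume $\alpha(0)\in\mathcal P$ and $\sigma\ge2\max_{\mathcal P}\|\nabla\phi\|_\infty$. The value of $\sigma$ prescribed in [16] satisfies this.

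**Proposition 1** ([16]; see also [2, 3]). *The solution of (2) is unique and coincides with the projected gradient flow $\dot\alpha=\pi_{T_{\mathcal P}(\alpha)}(-\nabla\phi(\alpha))$. It satisfies $\frac d{dt}\phi(\alpha)=-\|\dot\alpha\|^2$ and converges to a critical point $\alpha(\infty)$ of (1).*

In coordinates the projected flow reads

$$\dot\alpha_i=\Pi_i\big(1-(Q\alpha)_i-\mu y_i\big),\tag{3}$$

where $\mu$ is any number that makes $Y^T\dot\alpha=0$. By the intermediate value theorem one can take $|\mu|\le\|\nabla\phi\|_\infty$. All constraint forces are then at most $2\|\nabla\phi\|_\infty$, which is why our assumption on $\sigma$ suffices.

The *settling time* is the least $t$ such that $\|\alpha(t')-\alpha(\infty)\|\le\gamma/10$ for all $t'\ge t$. For comparison we record the standard facts for the convex case.

**Proposition 2.** *Let $k$ be positive semidefinite, and let $Q$ and $\gamma$ be rational of total bit size $L$. Then the settling time is at most $2^{\mathrm{poly}(L)}$. The function $\sum_iy_i\alpha_i(\infty)k(x_i,\cdot)$ does not depend on $\alpha(0)$, and coefficients representing it are computable in polynomial time.*

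*Proof.* A rational minimizer $\alpha^*$ is computable in polynomial time [14]. Put $h=\alpha-\alpha^*$ and $g=\nabla\phi(\alpha^*)$. Then $\phi(\alpha)-\phi(\alpha^*)=g^Th+\frac12h^TQh$, and both terms are nonnegative on $\mathcal P$. Hence $\mathcal M=\{\alpha\in\mathcal P: g^Th=0,\ Qh=0\}$. By the Cauchy–Schwarz inequality for $k$, all minimizers define the same function.

Hoffman's bound [13] gives $\phi(\alpha)-\phi(\alpha^*)\ge2^{-\mathrm{poly}(L)}\operatorname{dist}(\alpha,\mathcal M)^2$ on $\mathcal P$. By convexity, $\frac d{dt}\frac12\|\alpha-\n\|^2\le-(\phi(\alpha)-\phi(\alpha^*))$ for every $\nu\in\mathcal M$. So $\operatorname{dist}(\alpha(t),\mathcal M)$ decays at rate $2^{-\mathrm{poly}(L)}$, and $\|\alpha(t)-\alpha(\infty)\|\le2\operatorname{dist}(\alpha(t),\mathcal M)$. ∎

The next proposition embeds an arbitrary quadratic objective in (1). Let the first $n_+$ labels be $+1$ and the last $n_-$ be $-1$, where $n_+\ge2n_-\ge2$. Let $F$ be a polynomial of degree at most two in $\alpha^+=(\alpha_1,\dots,\alpha_{n_+})$. For $\kappa>0$ define $Q$ by homogenization:

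$$\tfrac12\alpha^TQ\alpha=\kappa\,r^2F(\alpha^+/r),\qquad r=\alpha_n/\gamma.\tag{4}$$

Let $\Delta$ be the face of $\mathcal P$ on which $\alpha_i=\gamma$ for all $i>n_+$. On $\Delta$ we have $\phi=\kappa F+\mathrm{const}$.

**Proposition 3.** *Suppose that $\|Q\alpha\|_\infty\le1/(4n)$ on $\mathcal P$.*

*(i) Every trajectory reaches $\Delta$ by time $3\max_{i>n_+}(\gamma-\alpha_i(0))$. Until then, each coordinate of $\alpha^+$ that is below $\gamma$ has positive velocity, and it rises by at most $5\gamma n_-/n$ in total.*

*(ii) Afterwards the trajectory follows the projected gradient flow of $\kappa F$ on $\Delta$.*

*Proof.* Put $g=1/(4n)$ and let $\alpha\notin\Delta$. In (3), the velocities of the two classes have equal sums. If $1-\mu\le g$, the sum for the positive class is at most $2gn=\frac12$, while the other is at least $2-2g$. Hence $1-\mu>g$.

At least $n_+-n_-\ge n_-$ coordinates of $\alpha^+$ are below $\gamma$. If $1+\mu\le\frac12$, the sum for the positive class is therefore at least $n_-(\frac32-g)$, while the other is at most $n_-(\frac12+g)$. Hence $1+\mu>\frac12$, and every coordinate of the negative class rises at speed at least $\frac13$ until it reaches $\gamma$.

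The speeds of the coordinates of $\alpha^+$ below $\gamma$ differ by at most $2g$. At least $n_+-n_-\ge n/3$ of them stay below $\gamma$, and together they rise by at most $\gamma n_-$. So no coordinate of $\alpha^+$ rises by more than $3\gamma n_-/n+6g\gamma$. This proves (i).

The projected flow on $\Delta$ has a multiplier $\mu'$ with $|\mu'|\le g$. It solves (3) with $\mu=1+\mu'$, so (ii) follows from uniqueness. ∎

In particular, all critical points of (1) lie in $\Delta$.

## 3. SGNN on a family of slow instances

### 3.1. The objective and some estimations

Fix $N\ge1$, put $\gamma=10$, and let $c>0$ be a sufficiently small absolute rational constant. In this section and in Proposition 4, the constants in $O(\cdot)$ do not depend on $c$, $N$ or $n$.

For $p,q\ge0$ and $\ell\in\mathbb R$ define the *rectifier*

$$R(p,q,\ell)=(p-q-\ell)^2+2pq=(p-\ell_+)^2+(q-\ell_-)^2+2p\ell_-+2q\ell_+.\tag{5}$$

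Its partial derivatives are $2(p-\ell)$, $2(q+\ell)$ and $2(\ell-p+q)$.

The objective depends on a vector $\xi\in[0,10]^m$, $m=6N+12$, with three groups of coordinates.

- Two coordinates $\rho,\theta$. We put $u=\rho/10$ and $z_0=\theta-5u$.
- For $l=1,\dots,N$ and $j\in\{-1,0,1\}$, coordinates $p_{lj},q_{lj}$. We put $z_l=4(p_{l,-1}-2p_{l,0}+p_{l,1})-2u$.
- Two *delay units*, each with its own coordinates $b,b',q,w,w'$. The input of the first unit is $a=z_N-u-c$, and that of the second is $a=-z_N-u-c$.

For each unit define

$$D=R(b+b',q,a)+\tfrac12bb'+(w-b-c)^2+(w'-b'-c)^2,$$

$$d=b-b',\qquad v=w-w',\qquad S=\sqrt{d^2+v^2}.$$

We use subscripts $1,2$ when the units have to be distinguished. The objective is

$$F(\xi)=c^2(20-\rho-\theta)+\theta(10-\rho)+\sum_{l,j}R(p_{lj},q_{lj},z_{l-1}-ju)+D_1+D_2.\tag{6}$$

Every term is nonnegative. Put $E=40c^2$ and $\mathcal L=\{\xi\in[0,10]^m:F(\xi)\le E\}$.

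The mechanism is as follows. As $\theta$ advances inside $\mathcal L$, the signal $z_N$ swings $2^N$ times. Each swing forces one of the units to break the symmetry between $(b,w)$ and $(b',w')$. While one unit waits for its asymmetry $S$ to grow, the asymmetry of the other decays faster.

**Property 1.** *The following hold on $\mathcal L$.*

*(i) All coordinates other than $\rho,\theta$ are at most $9$, and $\|\nabla F\|^2=O(m)$.*

*(ii) If $\theta\ge1$, then $u=1-O(c^2)$ and $z_l=4(1-|z_{l-1}|)_+-2+O(c)$ for $l\ge1$.*

*(iii) In each unit, $b+b'=a_++O(c)$, $bb'=O(c^2)$, $w=b+O(c)$ and $w'=b'+O(c)$.*

*Proof.* Each term of (6) is at most $E$. By (5), every rectifier has $p=\ell_++O(c)$ and $q=\ell_-+O(c)$. This gives (iii), and also

$$z_l=4(u-|z_{l-1}|)_+-2u+O(c).$$

Together with $\theta(10-\rho)\le E$ we obtain (ii), $|z_0|\le5+O(c)$, and $|z_l|\le2+O(c)$ for $l\ge1$. The bound on the coordinates follows.

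Every coordinate except $\rho$ occurs in a bounded number of terms, so its partial derivative is $O(1)$. Finally, $|\partial_\rho F|\le O(1)+O(\sum|p-q-\ell|)=O(1+\sqrt{mE})$, where the sum runs over the rectifiers. ∎

**Property 2.** *Let $\xi\in\mathcal L$ be a critical point of $F$ on $[0,10]^m$. Then either $F(\xi)=0$, or some unit has $b=b'>0$ and $w=w'$.*

*Proof.* By Property 1, only $\rho$ and $\theta$ can be at their upper bounds. In each unit, the conditions for $w,w',q$ give $w=b+c$, $w'=b'+c$ and $q=a_-$. The condition for $b$ is then

$$2(b+b')-2a+\tfrac12b'\ge0,\quad\text{with equality if }b>0,$$

and the condition for $b'$ is symmetric. If $b$ and $b'$ are both positive, then $b=b'$ and $w=w'$. Otherwise $b+b'=a_+$, so $D=0$ and $\partial_aD=0$.

Suppose the latter holds in both units. Then the conditions for $p_{Nj},q_{Nj}$ involve only their own rectifiers. They give $p=\ell_+$ and $q=\ell_-$, whence $R=0$ and $\partial_\ell R=0$. By downward induction this holds in every layer. It follows that $\partial_\rho F=-c^2-\theta<0$, so $\rho=10$. Then $\partial_\theta F=-c^2<0$, so $\theta=10$ and $F=0$. ∎

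### 3.2. Basic dynamic properties

Take $n_-=C_1m$, where the integer $C_1$ is large in terms of $c$, and take any $n_+\ge2n_-$. Let $\xi$ be the first $m$ coordinates of $\alpha^+$, and call the other coordinates of $\alpha^+$ *idle*. Define $Q$ by (4), with $\kappa$ small enough for Proposition 3. The face $\Delta$ projects onto the whole cube $[0,10]^m$. Hence a critical point of (1) gives a critical point of $F$ on the cube.

In this subsection and in Proposition 4, time is counted from the arrival in $\Delta$, in units of $1/\kappa$. Thus $\dot\alpha_i=\Pi_i(-\partial_iF-\mu)$ for $i\le n_+$, with a scalar $\mu=\mu(t)$. We assume that on arrival

$$\|\xi\|_1+m\rho<c^2,\qquad c|v|>2(b+b')S\quad\text{in both units.}\tag{7}$$

**Property 3.** *The trajectory stays in $\mathcal L$ and satisfies $|\mu|\le c$ and*

$$\|\xi(t)-\xi(t')\|\le\sqrt{E|t-t'|}.\tag{8}$$

*In each unit,*

$$\dot v=2(d-v),\qquad\dot d=\tfrac12d+2(v-d)+\nu-\nu',\qquad\dot S\le\tfrac12S,\tag{9}$$

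*where $\nu,\nu'\ge0$ and $\nu b=\nu'b'=0$.*

*Proof.* We have $F(0)=26c^2$, and (7) gives $F(\xi(0))\le36c^2+O(c^3)\le E$. Since $\frac d{dt}F=-\|\dot\alpha\|^2$, the trajectory stays in $\mathcal L$, and (8) follows from the Cauchy–Schwarz inequality.

The sum of the idle coordinates lies between $(n_--m)\gamma$ and $n_-\gamma$. So at least $n_--m$ of them are positive, and at least $n_--m$ are below $\gamma$. Whatever the sign of $\mu$, that many coordinates move at speed $|\mu|$. Hence

$$(n_--m)\mu^2\le\|\dot\alpha\|^2\le\|\nabla F\|^2=O(m),$$

and $|\mu|\le c$ when $C_1$ is large.

The force on $w$ is $2(b+c-w)-\mu$, which is positive at $w=0$. So no bound constraint ever acts on $w$ or $w'$. The force on $b$ is

$$f=2a-2(b+b')-\tfrac12b'+2(w-b-c)-\mu,\tag{10}$$

and $\dot b=f+\nu$. Subtracting the primed equations gives the first two formulas in (9). Finally, $d(\nu-\nu')\le0$, so $S\dot S\le\frac12d^2-2(v-d)^2\le\frac12S^2$. ∎

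**Theorem 3.1.** *Under (7), the trajectory converges to a global minimizer of (1). Every global minimizer has $\theta=10$.*

*Proof.* We first show that neither unit becomes symmetric. By (7) and (8), $\|\xi(t)\|=O(c^{3/2})$ for $0\le t\le c$. On this interval (10) gives $f\le-2c$, and the same holds for the force on $b'$. Hence $b=b'=0$ at the time

$$t_1=\frac{b(0)+b'(0)}{2c}\le\frac c2.$$

By (9), $|\dot v|\le3S(0)$ on $[0,t_1]$. So (7) implies $v(t_1)\ne0$, and by symmetry we may assume $v(t_1)>0$.

Whenever $v>0$ and $d<0$, we have $\nu'=0$ and $\dot d>0$. Whenever $d\ge0$, we have $\dot v\ge-2v$. Therefore $v>0$ and $d\ge0$ for all $t\ge t_1$.

Suppose that the limit has $b=b'>0$ and $w=w'$ in this unit. Then $\nu=\nu'=0$ for large $t$, and $\frac d{dt}(d+v)=\frac12d\ge0$. This is impossible, because $d+v$ is positive and tends to zero.

By Proposition 1 and Property 2, the limit has $F=0$. Since $\mathcal M\subset\Delta$ and $F\ge0$, the set $\mathcal M$ is the zero set of $F$ in $\Delta$. On this set $\theta=10$. ∎

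## 4. Estimating the settling time

**Proposition 4.** *Under (7), $\theta(t)\le8$ for $0\le t\le2^{2^N}$.*

*Proof.* By Theorem 3.1 there is a first time $t_*$ with $\theta=8$. Shift time so that the last moment before $t_*$ with $\theta=1$ is $-1$. By (8), $t_*>0$ and $\theta(0)=1+O(c)$. Property 1(ii) applies on $[-1,t_*]$.

First we count swings. A *passage* of a function is a time interval at one end of which it is at most $-\frac32$, and at the other end at least $\frac32$. The interval $[0,t_*]$ is a passage of $z_0$. At both ends of a passage of $z_{l-1}$ we have $z_l=-2+O(c)$. At a zero of $z_{l-1}$ inside it we have $z_l=2+O(c)$. So each passage of $z_{l-1}$ splits into two passages of $z_l$. We obtain times

$$0=t_0<t_1<\dots<t_{2^N}=t_*$$

at which $z_N$ is alternately at most $-\frac32$ and at least $\frac32$. Since $z_N$ is an $O(1)$-Lipschitz function of $\xi$, (8) gives $t_1\ge8$ for small $c$.

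If $z_N\ge\frac32$, the first unit has $a\ge\frac12-c$. Since $d^2=(b+b')^2-4bb'$, Property 1(iii) gives $S_1\ge0.3$. Likewise $z_N\le-\frac32$ implies $S_2\ge0.3$.

Next we show that at every moment one unit is decaying. Let $t\in[0,t_*]$ with $z_N(t)\le0$. By (8), the first unit has $a\le-1+O(c)$ on $[t-1,t]$. By Property 1(iii) and (10), on this interval $b$ and $b'$ are $O(c)$ and the forces on them are at most $-1$. Hence $b=b'=0$ on $[t-\frac12,t]$, and (9) gives $\dot S_1=-2S_1$ there. If $z_N(t)\ge0$, the same holds for the second unit. The other unit obeys $\dot S\le\frac12S$ in either case. Since $S\le10\sqrt2$, we conclude that

$$S_1(t)S_2(t)\le200\,e^{-3t/2}\qquad(0\le t\le t_*).$$

At time $t_j$ one unit has $S\ge0.3$, so the other has $S\le667e^{-3t_j/2}$. The latter must reach $0.3$ at time $t_{j+1}$, and it grows at rate at most $\frac12$. Therefore

$$t_{j+1}-t_j\ge3t_j-2\log(667/0.3)\ge3t_j-16.$$

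As $t_1\ge8$, we get $t_{j+1}\ge2t_j$ for all $j\ge1$. Hence $t_*\ge2^{2^N}$. ∎

We now return to the original time of SGNN.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. For all $N\ge1$ and $n\ge C_0N$, there are an instance of (1) with $n$ examples, $\gamma=10$ and rational kernel entries of $O(\log n)$ bits, and a nonempty relatively open set $U\subset\mathcal P$, such that:*

*(i) every trajectory starting in $U$ converges to a global minimizer;*

*(ii) every such trajectory satisfies $\operatorname{dist}(\alpha(t),\mathcal M)\ge\gamma/5$ for $0\le t\le2^{2^N}$;*

*(iii) a uniformly random point of $\mathcal P$ lies in $U$ with probability at least $1-C_0N^2/n$.*

*Proof.* From now on $c$ and $C_1$ are fixed, and implied constants may depend on them. Use the instance of Section 3.2 with $\kappa=n^{-3}$. Then $\|Q\alpha\|_\infty=O(\kappa m)\le1/(4n)$, and the entries have $O(\log n)$ bits.

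Let $U$ be the relative interior of the set of initial states whose arrival point in $\Delta$ satisfies (7). Statements (i) and (ii) follow from Theorem 3.1 and Proposition 4, since $\theta$ only increases before the arrival.

The set $U$ is nonempty. Indeed, take a point of $\Delta$ with $\xi$ sufficiently small, and with $b=b'=0$ and $v\ne0$ in both units. It satisfies (7). By Proposition 3(i), nearby points of $\mathcal P$ arrive near it.

For (iii) we may assume $n\ge C_0N^2$. Put $\omega=5\gamma n_-/n=O(N/n)$. The coordinates of $\alpha^+(0)$ are exchangeable and have sum at most $\gamma n_-$, so each has mean at most $\omega$. Each rises by at most $\omega$ before the arrival, and $2m\omega<c^2/2$ when $C_0$ is large. By Markov's inequality,

$$\|\xi(0)\|_1+m\rho(0)<c^2/2\tag{11}$$

except with probability $O(m\omega)=O(N^2/n)$. This implies the first condition in (7).

Assume (11), fix a unit, and let $\Sigma$ be the initial value of $b+b'+w+w'$. Before the arrival no bound acts on these four coordinates, and the homogenization (4) does not affect their differences. So $(v,d)$ obeys (9) with $\nu=\nu'=0$, for a rescaled time of at most $30\kappa\le\omega$. On arrival we therefore have

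$$S\le2\Sigma,\qquad b+b'\le\Sigma+2\omega,\qquad |v|\ge|v(0)|-O(\omega\Sigma).$$

Hence the second condition in (7) holds if

$$|v(0)|>C(\Sigma+\omega)\Sigma\tag{12}$$

for a suitable constant $C$.

Condition on all the other coordinates of $\alpha(0)$; they determine $\Sigma$. If $\Sigma\le\gamma$, the four coordinates are uniform on the simplex with sum $\Sigma$, so $v(0)/\Sigma$ has a bounded density. Thus (12) fails with conditional probability $O(\Sigma+\omega)$. This bound is trivial when $\Sigma>\gamma$, and its expectation is $O(\omega)$. Conditions (11) and (12) are open, so they define a subset of $U$. ∎

The choices $N=\lfloor n^{1/3}\rfloor$ and $N=\lfloor n/C_0\rfloor$ give the two bounds in the abstract. The phenomenon also occurs in discrete time.

**Corollary 1.** *Apply projected gradient descent to the quadratic (6) on $[0,10]^{6N+12}$, with a constant step $0<h\le1/(\|\nabla^2F\|+10)$. Suppose that initially $\|\xi\|_1+m\rho<c^2$, and that $v>0$ and $d\ge0$ in both units. Then the iterates converge to a global minimizer, but the first $2^{2^N}$ of them are at distance at least $2$ from every global minimizer.*

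*Proof.* The iterates converge to a critical point [1]. A step from $\xi$ to $\xi^{\rm new}$ lowers $F$ by at least $\|\xi^{\rm new}-\xi\|^2/(2h)$. Let each step last time $h$. Then (8) holds with $2E$ in place of $E$, and $\mu=0$. In place of (9) we have

$$v^{\rm new}=(1-2h)v+2hd,\qquad d^{\rm new}=\vartheta\big((1-\tfrac32h)d+2hv\big),$$

where $\vartheta\in[0,1]$, and $\vartheta=1$ unless $b$ or $b'$ is clipped.

So $v>0$ and $d\ge0$ persist, and $d+v$ does not decrease in unclipped steps. Moreover $S^{\rm new}\le e^{h/2}S$ always, and $S^{\rm new}\le e^{-2h}S$ while $b$ and $b'$ stay at zero. These are the facts used in Theorem 3.1 and Proposition 4. The only other change is that $z_l$ and $\theta$ attain intermediate values up to an error $O(c)$, which those proofs allow. ∎

**Remark 1.** Since $\int\|\dot\alpha\|^2dt$ is bounded, the network is almost at rest for most of the time in Theorem 4.1. A stopping rule based on the residual would therefore halt much earlier. By Property 2, however, every nonoptimal critical point in $\mathcal L$ is a strict saddle: $F$ has negative curvature in the direction $(b,b',w,w')=(1,-1,1,-1)$. The delay relies on the exact symmetry of the units, and we do not claim that it survives noise.

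## 5. Simulating Turing machines with one negative square

**Theorem 5.1.** *For every language in EXPTIME, one can compute from an input word, in polynomial time, a rational point $X(0)\in[-1,1]^m$, a rational $\varepsilon>0$, and rational affine functions $L_0,\dots,L_\iota$ with the following property. Along the projected gradient flow on $[-1,1]^m$ of*

$$F=\tfrac12(L_1^2+\dots+L_\iota^2-L_0^2),$$

*eventually $L_0\ge\varepsilon/2$ if the word is in the language, and eventually $L_0\le-\varepsilon/2$ otherwise.*

The notation of this section is independent of Section 3. Constants in $O(\cdot)$ may depend on the language.

### 5.1. A program of projections

We use registers $w=(w_0,\dots,w_D)$ with $w_0\ge0$. A *gate* is one of the vectors $e_i$ or $e_i\pm e_j$ with $i<j$. Summing over all gates $g$ gives

$$\sum_ggg^T=\chi I,\qquad\chi=2D+1.\tag{13}$$

The *instruction* $g$ replaces $w$ by its orthogonal projection onto $g^\perp$. Register $0$ is used only by the instruction $e_0$, and by instructions $e_0-e_j$ applied when $w_0=0$. If $w_j<0$ in the latter case, we define the instruction instead to set $w_j=0$ and change nothing else. No instruction increases $\|w\|$.

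Let a two-stack machine decide the language within $2^N$ steps, where $N$ is polynomial in the input length. We may assume that it remains in its final configuration after halting.

**Property 4.** *There are a constant $D$ and two fixed blocks of instructions with the following property. From the input word one can compute in polynomial time a vector $w^{\rm in}\in[0,1]^{D+1}$ with $w^{\rm in}_0=w^{\rm in}_D=0$. Apply the first block $2^N$ times and then the second block once. Only the last instruction involves register $D$. At the end $|w_D|\ge2^{-O(2^N)}$, and $w_D>0$ exactly when the word is accepted.*

*Proof.* Following [18], store a stack $b_1b_2\dots$, read from the top, as $s=\sum_i(2b_i+1)4^{-i}$. Put $\operatorname{sat}(t)=t_+-(t-1)_+$. Then $\operatorname{sat}(4s)$ tests whether the stack is nonempty, and $\operatorname{sat}(4s-2)$ is its top bit. Pushing and popping are affine in $s$ and the top bit. Store the state by indicator variables. The product of an indicator $i$ and a number $s\in[0,1]$ is $(s+i-1)_+$.

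So one step of the machine is a fixed circuit of additions, negations, multiplications by powers of two, and positive parts. We keep the constant $1$ in a register, which makes the circuit positively homogeneous.

Let each register hold its intended value times a known power of two. The required operations are available as follows.

- The instruction $e_i$ clears register $i$.
- If $w_j=0$, the instruction $e_i\mp e_j$ produces $(w_i/2,\pm w_i/2)$. This gives copying, negation and halving.
- After the scale factors have been equalized by halving, $e_i-e_j$ performs an addition.
- The instruction $e_0-e_j$ followed by $e_0$ replaces $w_j$ by $(w_j)_+/2$.

Hence a fixed block maps a configuration to the next one times a fixed power of $\frac12$. The second block computes twice the indicator of acceptance minus one, and copies the result to register $D$. ∎

### 5.2. The objective

Number the instructions of the whole program $1,\dots,J-1$, so that $J=O(2^N)$. Let $T_g$ consist of $-1$ and the positions at which $g$ is executed. For a clock variable $\theta$, put

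$$\tau=2J\theta,\qquad a_g^*(\theta)=\operatorname{dist}(\tau,T_g)-\tfrac14.$$

Each $T_g$ is a union of boundedly many single points and arithmetic progressions with $2^N$ terms. The distance to such a progression is computed by folding it about its centre $N$ times. Absolute values and minima can be expressed by positive parts. So there is a circuit of polynomial size,

$$P_l^*=\big(\ell_l(\theta,P_1^*,\dots,P_{l-1}^*)\big)_+\quad(l=1,\dots,M),\qquad a_g^*=a_g(\theta,P^*),$$

where $\ell_l$ and $a_g$ are affine with rational coefficients of polynomial bit size.

Below, $H$ denotes various quantities that are at most exponential in a polynomial of the input length and do not depend on $\varepsilon$. We choose $\varepsilon$ to be a power of $\frac14$, with polynomially many bits, that is sufficiently small in terms of these quantities. Put $\eta=\varepsilon^{2M+2}$.

The coordinates are $\theta,\zeta,w_1,\dots,w_D\in[-1,1]$ and $w_0,p_l,b_g,b'_g\in[0,2]$. After a translation they range over $[-1,1]^m$. Write

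$$P_l=\varepsilon^{-l}p_l,\qquad h_g=b_g+b_g',\qquad d_g=b_g-b'_g,\qquad Z=\zeta+\tfrac12w_D,$$

and define

$$2F=\varepsilon(1-\theta)^2+\sum_l\varepsilon^{2l}\big(P_l-\ell_l(\theta,P)\big)^2+\sum_g\Big[\big(h_g-\eta a_g(\theta,P)\big)^2+(d_g-g^Tw)^2\Big]-\varepsilon^2Z^2.$$

This has the required form with $L_0=\varepsilon Z$. The initial state is

$$\theta=\zeta=0,\qquad P=P^*(0),\qquad w=\eta^2w^{\rm in},\qquad d_g=g^Tw,\qquad h_g=\eta.$$

The constraints $b_g,b'_g\ge0$ say that $|d_g|\le h_g$. We call gate $g$ *open* if $h_g\ge\eta/10$ and *closed* if $h_g=0$. The *run* is the period during which $\tau\le J-\frac12$.

### 5.3. Dynamic properties

**Property 5.** *At all times, $h_g\le2$, $|a_g(\theta,P)-a_g^*(\theta)|\le1/100$, and $|\dot\theta-\varepsilon(1-\theta)|\le H\varepsilon^2$. Gate $g$ is open whenever $\operatorname{dist}(\tau,T_g)\ge\frac12$.*

*Proof.* Consider the maximal initial period on which all errors $\delta_l=|P_l-P_l^*(\theta)|$ are at most $1$. On it, the force on $\theta$ is $\varepsilon(1-\theta)$ up to $H\varepsilon^2$. The force on $p_l$, divided by $\varepsilon^l$, is $\ell_l(\theta,P)-P_l$ up to $H\varepsilon^2$. Indeed, a later node $i$ contributes at most $H\varepsilon^{2(i-l)}$, and a gate at most $H\eta\varepsilon^{-2l}$.

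Compare this equation with $P_l^*=(\ell_l(\theta,P^*))_+$. Monotonicity of the normal cone and $|\dot P_l^*|\le H\varepsilon$ give

$$\dot\delta_l\le-\delta_l+H\sum_{j<l}\delta_j+H\varepsilon,\qquad\delta_l(0)=0.$$

By induction on $l$, $\delta_l\le(1+H)^l\varepsilon$. For small $\varepsilon$ the period is therefore infinite, and the claims about $a_g$ and $\theta$ hold.

The sum of the forces on $b_g$ and $b_g'$ is $-2(h_g-\eta a_g)$. A lower bound can act on them only when $h_g\le2$, and an upper bound only when $h_g\ge2$. So $h_g\le2$ always, and $\dot h_g\ge-2(h_g-\eta a_g)$ when $h_g<2$. If $\operatorname{dist}(\tau,T_g)\ge\frac12$, then $a_g\ge\frac15$ during the preceding unit of time, or since the start. Hence $h_g\ge(1-e^{-2})\eta/5\ge\eta/10$. ∎

Consequently $\theta$ increases while $\theta\le\frac34$. The run lasts at most $2/\varepsilon$, and all gates stay open after it.

We now regard the functions $h_g(t)$ as given. With $\Omega=[0,2]\times[-1,1]^D$, consider the system

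$$\dot w\in\sum_g(d_g-g^Tw)g-N_\Omega(w),\qquad\dot d_g\in-2(d_g-g^Tw)-N_{[-h_g,h_g]}(d_g).\tag{14}$$

The true $(w,d)$ satisfies (14) with the additional force $\frac12\varepsilon^2Ze_D$ on $w$. The force on $\zeta$ is $\varepsilon^2Z$.

Let $\delta(t)$ be the distance from the true $(w,d)$ to any solution of (14), in the norm $(\|w\|^2+\frac12\|d\|^2)^{1/2}$. The system (14) is monotone in this norm, so

$$\dot\delta\le\tfrac12\varepsilon^2|Z|.\tag{15}$$

Comparison with the zero solution and Gronwall's inequality show that $w$, $d$ and $\zeta$ are $O(\eta^2)$ during the run.

**Property 6.** *Let the $i$th instruction $g$ map $w^{\rm old}$ to $w^{\rm new}$, in the program started from $\eta^2w^{\rm in}$. On the period $|\tau-i|\le\frac12$, system (14) has a solution with the following properties.*

- *It starts at $w=w^{\rm old}$, $d_f=f^Tw^{\rm old}$ for all gates $f$.*
- *Its $w$-component stays on the segment from $w^{\rm old}$ to $w^{\rm new}$.*
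- *It ends within $O(e^{-c'/(J\varepsilon)})$ of $w=w^{\rm new}$, $d_f=f^Tw^{\rm new}$, where $c'>0$ is a constant.*

*Proof.* All gates other than $g$ are open throughout the period, and $g$ is open at its start. We have $|\tau-i|\le\frac15$ for a time of at least $1/(8J\varepsilon)$, and then $a_g\le-1/25$. During this time the force on $b_g$ is at most

$$-h_g-\eta/25+O(\eta^2)\le-b_g-\eta/50,$$

and similarly for $b_g'$. Both reach zero in time $O(\log(1/\eta))$. So $g$ is closed for a time of at least $1/(10J\varepsilon)$.

Put $x=w^{\rm old}-w^{\rm new}$. If $x=0$, the constant solution works. Otherwise $g^Tx\neq0$, and

$$(g^Tx)g=\varrho x+\lambda e_0.$$

Here $(\varrho,\lambda)=(\|g\|^2,0)$ for an orthogonal projection, and $(\varrho,\lambda)=(1,|w_j^{\rm old}|)$ in the exceptional case. We seek a solution of the form

$$w=w^{\rm new}+Ax,\qquad d_f=f^Tw^{\rm new}+B\,f^Tx\quad(f\ne g),\qquad d_g=C\,g^Tx.$$

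Let $A,B,C$ start at $1$ and solve

$$\dot A=(\chi-\varrho)(B-A)+\varrho(C-A),\qquad\dot B=2(A-B),\qquad\dot C=2(A-C)-\nu,$$

where $\nu$ is the normal force for the constraint $|C|\le h_g(t)/|g^Tx|$. This is a sweeping process with a Lipschitz moving set and a linear perturbation, so it has a solution [6].

Each variable moves towards an average of the others, and the constraint only pushes $C$ towards zero. Hence $A,B,C\in[0,1]$, $\nu\ge0$, and $\max\{A,B,C\}$ is nonincreasing. Also $B\ge C$, because $\frac d{dt}(B-C)=-2(B-C)+\nu$.

By (13), the force on $w$ in (14) equals

$$\chi(B-A)x+(C-B)(g^Tx)g=\dot Ax+\lambda(C-B)e_0.$$

The last term occurs only in the exceptional case. There $w_0\equiv0$ and $C-B\le0$, so it is cancelled by the constraint $w_0\ge0$. The open gates exert no normal force, since $d_f=O(\eta^2)$. Thus we have a solution of (14).

While $g$ is closed, $C=0$ and $(A,B)$ solves a stable linear system whose coefficients depend only on $D$ and $\varrho\in\{1,2\}$. So $\max\{A,B,C\}$ falls to $O(e^{-c'/(J\varepsilon)})$, and it does not increase afterwards. ∎

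The timing of the gate does not enter the value $w^{\rm new}$. This is why an inexact clock can drive a computation with doubly exponentially small errors.

*Proof of Theorem 5.1.* Let $V$ be the final value of $w_D$ in the program started from $\eta^2w^{\rm in}$. Then $|V|\ge\eta^22^{-O(J)}$.

Compare the true trajectory with the constant solution of (14) while $\tau\le\frac12$, and then with the solutions of Property 6 in turn. At each of the at most $J$ changes of comparison solution, $\delta$ jumps by $O(e^{-c'/(J\varepsilon)})$. In between, (15) gives

$$\tfrac d{dt}(\delta+|\zeta|)\le2\varepsilon^2(\delta+|\zeta|+|V|),$$

because register $D$ of every comparison solution has modulus at most $|V|$. The run lasts at most $2/\varepsilon$. At its end, relative to the exact final state,

$$\delta+|\zeta|\le O\big(Je^{-c'/(J\varepsilon)}\big)+O(\varepsilon)|V|\le|V|/10$$

for sufficiently small $\varepsilon$ of polynomial bit size. Denote these values by $\delta_0$ and $\zeta_0$.

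After the run, the exact final state is a constant solution of (14). Suppose $V>0$. As long as $Z>0$ and $\zeta<1$, the variable $\zeta$ increases, and (15) gives $\delta-\delta_0\le\frac12(\zeta-\zeta_0)$. Hence

$$Z\ge\zeta+\tfrac12(V-\delta)\ge\zeta_0+\tfrac12(V-\delta_0)\ge0.4V.$$

So $\zeta$ reaches $1$ in finite time. From then on $Z\ge\frac12$, because $w_D\ge-1$, and $\zeta$ stays at $1$. Thus $L_0\ge\varepsilon/2$. The case $V<0$ is symmetric. ∎

## 6. Applications to classification problems

### 6.1. The Minkowski kernel

The Minkowski kernel on $\mathbb R^{\iota+1}$ is $k(x,z)=x_1z_1+\dots+x_\iota z_\iota-x_0z_0$. Its kernel matrices have at most one negative eigenvalue.

**Theorem 6.1.** *The following problem is EXPTIME-hard under polynomial-time many-one reductions. The input consists of a rational training set in $\mathbb R^{\iota+1}$, with $\iota$ part of the input, a rational feasible initial state, and a rational test point $x$. The task is to find the sign of $s(x)$ at the limit of SGNN, for the Minkowski kernel and $\gamma=1$. The problem remains hard under the promise $|s(x)|\ge1$, and also if the threshold $\beta$ is omitted.*

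*Proof.* Take $F$ and $X(0)$ from Theorem 5.1. Let $n_+=2m$ and $n_-=m$, and substitute $X_i=\alpha_i-\alpha_{m+i}$. Define $Q$ by (4), where $\kappa$ is a power of $\frac14$ of polynomial bit size that is small enough for Proposition 3.

Homogenization turns each $L_j$ into a linear form $\sum_i\lambda_{ij}\alpha_i$. The rational points $x_i=y_i\sqrt\kappa\,(\lambda_{i0},\dots,\lambda_{i\iota})$ then have exactly this matrix $Q$.

Let $X(t)$ be the flow of Theorem 5.1. The curve in $\Delta$ given by

$$\alpha_i(t)=\tfrac12\big(1+X_i(2\kappa t)\big),\qquad\alpha_{m+i}(t)=\tfrac12\big(1-X_i(2\kappa t)\big)$$

solves the projected gradient flow on $\Delta$ with multiplier zero. By Proposition 3 it is a trajectory of SGNN.

Choose the test point $x=-6e_0/(\varepsilon\sqrt\kappa)$. Then $\sum_iy_i\alpha_ik(x_i,x)=6L_0/\varepsilon$. At the limit this is at least $3$ if the word is in the language, and at most $-3$ otherwise. For every choice of support vector, $|\beta|\le1+\|Q\alpha\|_\infty\le2$. ∎

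**Remark 2.** By the time hierarchy theorem [12], no polynomial-time algorithm solves this problem. If the sign of $x_0z_0$ in the kernel is reversed, the version without threshold is solvable in polynomial time by Proposition 2. Moreover, a global minimizer of (1) can always be found in polynomial space [21]. So, unless PSPACE = EXPTIME, predicting the output of the network is strictly harder than solving (1) globally.

### 6.2. The sigmoid kernel

The slow instances also occur, up to the scale factor $\kappa$, for the sigmoid kernel used in the experiments of [16].

**Proposition 5.** *Let $k(x,z)=\tanh(\rho_1x^Tz+\rho_2)$ with $\rho_1>0$. Let $K$ be a symmetric $n\times n$ matrix, and fix the labels and $\gamma$. For every sufficiently small $\kappa'>0$ there are points $x_1,\dots,x_n\in\mathbb R^n$ whose objective (1) coincides on $\mathcal P$ with that of the kernel matrix $\kappa'K$.*

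*Proof.* If $v\ne0$ and $e^Tv=0$, then

$$-\sum_{i,j}v_iv_j\log(i+j)=\int_0^\infty\Big(\sum_jv_j\exp(-jr)\Big)^2\frac{dr}r>0.$$

Fix $\vartheta>0$ so small that the numbers $u_{ij}=i+j-\vartheta K_{ij}$ are positive and $(-\log u_{ij})$ is still positive definite on $e^\perp$. As $\omega\to0^+$,

$$\operatorname{artanh}(1-\omega u_{ij})-\rho_2=\big(\tfrac12\log(2/\omega)-\rho_2\big)-\tfrac12\log u_{ij}+O(\omega).$$

The constant term tends to $+\infty$, so this matrix is positive definite for small $\omega$. It therefore equals $(\rho_1x_i^Tx_j)$ for some points $x_i\in\mathbb R^n$. Then

$$k(x_i,x_j)=1-\omega i-\omega j+\omega\vartheta K_{ij}.$$

The first three terms contribute nothing to $\alpha^TQ\alpha$ when $Y^T\alpha=0$. Take $\omega=\kappa'/\vartheta$. ∎

The flow depends only on the restriction of $\phi$ to $\mathcal P$. The proof of Theorem 4.1 works for every $\kappa\le n^{-3}$ and gives the time bound $2^{2^N}/\kappa$. So statements (i)–(iii) of that theorem hold for the sigmoid kernel, even when time is measured in units of $1/\kappa$. The training points here are real, and we make no claim about their bit size.

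## 7. Conclusion

Exponential convergence of SGNN does not imply efficient training when the kernel is indefinite. In exact arithmetic, the network can need doubly exponential time to settle from a random feasible state, although the kernel entries are short and the limit is globally optimal. One negative square in the kernel is enough to make the classifier obtained from a given initial state EXPTIME-hard to predict. Neither effect occurs for positive semidefinite kernels. We leave open whether the settling time for rational data and rational initial states is always at most doubly exponential, and whether the prediction problem belongs to EXPTIME.
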